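# Signed and Sealed: Without Its Signs, Accurate Training of a Wide Two-Layer ReLU Mask Is Lattice-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse networks that train poorly from a random initialization often succeed when started with the right parameter signs. We ask whether some optimizer or reparameterization could make these signs unnecessary. We study bias-free two-layer ReLU networks with $d$ standard Gaussian inputs and a teacher with Gaussian weights on a known mask. Any efficiently generated mask is allowed, provided it has $m\ge d\log^2m$ neurons of fan-in at least $m^\gamma$ for a fixed $\gamma>0$. With inverse-polynomial label noise, reaching squared loss $m^{-1-\gamma}$ with $m$ neurons is as hard as approximating worst-case lattice problems within polynomial factors. Given the teacher's signs, or two spare neurons, a polynomial-time moment method reaches any inverse-polynomial loss.

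For binary teachers on random masks with constant fan-in at least five and large constant fan-out, we obtain unconditional results. The loss has exponentially many spurious valleys behind barriers proportional to $m$. Moreover, optimizers that update each neuron from its own gradient of the centered population loss need $\Omega(\log m)$ steps to reach a small loss per neuron.

## 1 Introduction

The Lottery Ticket Hypothesis (Frankle and Carbin, 2019) suggests that a sparse network can be trained from the start if it has a suitable mask and initialization. Pruning at initialization (PaI) struggles with the second requirement even when a good mask is supplied.

Gadhikar, Jacobs, Zhou and Burkholz (2025) trace this difficulty to parameter signs. In their experiments, a learned mask with learned signs recovers the accuracy of dense-to-sparse training. Their reparameterization, *Sign-In*, promotes sign flips and narrows the gap. They also prove that no reparameterization replaces overparameterization. That theorem concerns gradient flow on one neuron with one input, where trying both signs would solve the problem. The main question therefore remains:

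*Given the right mask, can any efficient method do without the signs?*

Under a standard cryptographic assumption, we answer this negatively in the same teacher–student model, for wide networks and typical teachers.

The reason is the identity $\sigma(x)=(|x|+x)/2$. The even part of a ReLU network reveals each weight vector up to one sign. The odd part reveals only the signed sum of these vectors. When neurons sufficiently outnumber inputs, this sum is a real-valued version of Ajtai's (1996) hash function. Fitting the teacher without spare neurons requires a preimage of the hash. Two spare neurons avoid the problem because they can represent the sum directly.

**Contributions.**

1) For Gaussian teachers on masks of polynomial fan-in, we show that everything except one sign per neuron can be learned in polynomial time (Theorem 3.1).

2) If also $m\ge d\log^2m$ and the labels are slightly noisy, training to loss $m^{-1-\gamma}$ with $m$ neurons is lattice-hard (Theorem 4.1). This main result covers every polynomial-time method.

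3) If the teacher has additional tiny weights on pruned inputs, reading those inputs before pruning makes the same mask easy to fit. PaI remains lattice-hard on the same training set, whose size is a specified polynomial (Theorem 4.2).

4) For binary teachers on random masks with suitable constant degrees, we prove the existence of extensive loss barriers. We also bound the success probability of any algorithm by its sensitivity to one teacher neuron (Theorems 5.1 and 5.2).

## 2 Related Work

**Signs in sparse training.** Zhou et al. (2019) observed the importance of initial signs for lottery tickets. Gadhikar and Burkholz (2024) and Gadhikar et al. (2025) connect sign flips to dense training and analyze single neurons. We study the joint problem formed by the signs of many neurons.

**Hardness of training.** Worst-case hardness is known for small networks (Blum and Rivest, 1992) and for factorization on a fixed mask (Le et al., 2023). Lower bounds for two-layer networks with Gaussian inputs use specially constructed teachers (Diakonikolas et al., 2020; Li et al., 2025). To our knowledge, Theorem 4.1 is the first reduction from a worst-case problem to training this model with independent Gaussian teacher weights.

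**Sign ambiguity.** Tensor methods learn nondegenerate two-layer networks (Janzamin et al., 2015). The closest positive result is due to Awasthi et al. (2021), who recover neurons up to sign and return a network of width at most $m+2$. Theorem 3.1 adapts their approach to masks, and Theorem 4.1 shows that the extra width cannot be eliminated. Sign recovery is also a central step in model extraction (Carlini et al., 2020; Tang et al., 2026).

**Lattices.** We use the reductions of Ajtai (1996), Micciancio and Regev (2007), and Gentry et al. (2008). Vafa and Vaikuntanathan (2025) showed that finding very small signed sums of Gaussian vectors is lattice-hard, and our embedding follows that idea. The additional work is to accommodate arbitrary masks and to extract such a sum from any accurate student.

**Landscapes and stable algorithms.** Spurious minima occur in Gaussian teacher–student networks (Safran and Shamir, 2018), including families with anti-aligned neurons (Huang et al., 2026). Skip connections can remove spurious minima for planar features (Zimmermann et al., 2026). Our barriers use the expansion mechanism of sparse codes and diluted spin glasses (Sipser and Spielman, 1996; Montanari and Semerjian, 2006). Theorem 5.2 is an overlap-gap argument in the tradition of Gamarnik and Sudan (2017) and Gamarnik et al. (2022).

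## 3 Only the Signs Are Missing

**Teacher–student setting.** Let $z\sim\mathcal N(0,I_d)$ and $\sigma(x)=\max\{x,0\}$. A mask consists of sets $S_1,\dots,S_m\subseteq[d]$. A network on the mask is
$$f_\theta(z)=\sum_{j=1}^m a_j\sigma(w_j^\top z),\qquad \operatorname{supp}w_j\subseteq S_j .$$
Let $\Delta\le m$ be the largest fan-out, that is, the largest number of sets containing one input. For a teacher $f^*$ on the mask, the loss is $L(\theta)=\mathbb E(f_\theta-f^*)^2$. Training labels are $y=f^*(z)+\varsigma\zeta$, with independent $\zeta\sim\mathcal N(0,1)$ and $\varsigma\le1$.

Sections 3 and 4 use the following assumption, for a fixed $\gamma\in(0,1)$.

> **(W)** The mask can be generated in randomized time polynomial in $m$. It satisfies $m\ge d\log^2m$ and $|S_j|\ge m^\gamma$ for all $j$. The teacher has known output weights $a_j^*\in\{\pm1\}$ and independent input weights $w_j^*\sim\mathcal N(0,I_{S_j}/|S_j|)$.

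This includes random masks, structured masks and the full mask. The density may tend to zero polynomially.

**Orientations.** Write $a_j^*w_j^*=s_jv_j$, where $v_j$ has the law of $w_j^*$ and $s\in\{\pm1\}^m$ is uniform and independent of $V=(v_1,\dots,v_m)$. We call $s_j$ the *orientation* of neuron $j$. Then
$$f^*(z)=\frac12\sum_j a_j^*|v_j^\top z|+\frac12(Vs)^\top z. \tag{1}$$
Given $V$, the data depend on the $m$ orientations only through the $d$ numbers $Vs$.

**Theorem 3.1 (Signs or two spare neurons suffice).** *Assume (W) and fix $B>0$. With polynomial time and samples, each of the following can be computed with probability $1-o(1)$:*

*(a) the pairs $(a_j^*,\pm v_j)$, up to permutation and error $m^{-B}$;*

*(b) a network on the mask with $L\le m^{-B}$, if the signs of the teacher's weights are given;*

*(c) a network with $L\le m^{-B}$ on the mask extended by two fully connected neurons, if no signs are given.*

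The proof is in Appendix A. It obtains (a) from an even moment tensor. For (c), the spare neurons supply the missing linear term through $\sigma(h^\top z)-\sigma(-h^\top z)=h^\top z$.

## 4 Sign Learning Is Lattice-Hard

The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors in an $n$-dimensional lattice, minimizing the length of the longest. Its worst-case hardness for every polynomial approximation factor is a standard assumption of lattice cryptography.

Let $\tilde t$ be $Vs$ rounded coordinatewise to a multiple of $2^{-\lfloor m/(2d)\rfloor}$.

**Theorem 4.1 (No efficient method replaces the signs).** *Assume (W), fix $B>0$, and let $\varsigma\ge m^{-B}$. Suppose a randomized polynomial-time algorithm receives the mask and training samples. Suppose that, for all large $m$ and with probability at least $m^{-B}$, it returns either*

- *a network on the mask with $L\le m^{-\gamma}/\Delta$, or*
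- *any bias-free two-layer ReLU network with $m$ neurons and $L\le m^{-1-\gamma}$.*

*Then SIVP can be approximated within a factor $n^{O(1/\gamma)}$ on every $n$-dimensional lattice in randomized polynomial time. This remains true if the algorithm also receives $V$ and $\tilde t$.*

The proof, in Appendix B, has three steps.

a) Every accurate student copies the teacher's neurons with orientations $s'$ satisfying $Vs'\approx Vs$.

b) The data contain too few bits about $s$ to allow $s'=s$.

c) A lattice instance can be hidden in $V$ so that any such collision solves it.

**Remark.** Under the lattice assumption, the theorem rules out Sign-In and every other efficiently computable reparameterization, with any initialization, momentum, noise or restart schedule. It also rules out dense-to-sparse training that ends with $m$ neurons. Indeed, $V$ and $\tilde t$ describe a network of width $m+2$ with superpolynomially small loss, and compressing this network by two neurons is already hard.

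**When dense access reveals the signs.** A dense phase can help when the weights it prunes carry information. Add independent standard Gaussian inputs $\xi_1,\dots,\xi_m$, and generate labels by
$$y=\sum_j a_j^*\sigma(w_j^{*\top}z+\eta\xi_j)+\zeta. \tag{2}$$
The mask removes the small weights $\eta$, so training on it never reads $\xi$. We continue to measure $L$ against the pruned teacher $f^*$, which is within $m\eta$ of the full teacher in $L^2$.

**Theorem 4.2 (A gap on the same mask and data).** *Assume (W) and fix $B>0$. Let $\eta=m^{-K}$ for a sufficiently large constant $K$, and draw $N=\lceil\eta^{-5/2}\rceil$ samples from (2).*

*(a) A polynomial-time algorithm reading $(z,\xi,y)$ returns a network on the mask with $L\le m^{-B}$, with probability $1-o(1)$.*

*(b) Suppose a polynomial-time algorithm reading only $(z,y)$ returns a network on the mask with $L\le m^{-\gamma}/\Delta$, with probability at least $1/2$ for all large $m$. Then the conclusion of Theorem 4.1 holds.*

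Appendix C gives the proof. The pruned weights barely affect the predictions, but their correlations with the labels disclose every orientation.

## 5 Sign Learning at Constant Fan-In

At constant fan-in, the same obstruction appears at a loss proportional to the width. Here we need no computational assumption.

**Random mask setting.** Fix $k\ge5$ and $\Delta\ge2k\log_2(\Delta+1)$, for example $k=5$ and $\Delta=60$. Choose the mask uniformly among those with every fan-in equal to $k$ and every fan-out equal to $\Delta$. With probability $1-o(1)$, it has two properties, for a constant $\delta=\delta(k,\Delta)\in(0,1/100]$:

> **(E)** No two neurons share three inputs. Every set $F$ of at most $\delta m$ neurons reads at least $(k-2)|F|$ inputs.

The expected number of violations of the first property is $O(1/m)$. The second is the standard expansion of random biregular graphs (Richardson and Urbanke, 2008, Chapter 8).

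Fix a mask satisfying (E). The teacher has $a_j^*\in\{\pm1\}$ and independent uniform $\pm1$ weights on the mask. All constants in this section depend only on $k$ and $\Delta$.

**Theorem 5.1 (Wrong signs are protected by extensive barriers).** *There are constants $\epsilon,\epsilon'>0$ such that the following holds with probability $1-e^{-\Omega(m)}$ over the teacher. Among networks on the mask, the set $\{L\le\epsilon m\}$ has at least $2^{m/5}$ path components that each contain a point with $L\le\epsilon m/2$ and no point with $L<\epsilon'm$.*

From any of these points, a continuous path to a zero-loss network must raise the loss by at least $\epsilon m/2$. No reparameterized gradient flow of $L$ can do so.

**Training from scratch.** A landscape theorem alone does not say where a random initialization leads. To address this, let an *algorithm* be any randomized map from the function $f^*$ to parameters on the mask. Run it twice with the same random seed, negating one uniformly chosen teacher vector $w_J^*$ in the second run. Denote the outputs by $(a,w)$ and $(a',w')$, and define
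$$\mathrm{Sens}=\mathbb E\sum_{j=1}^m\min\{1,|a_jw_j-a_j'w_j'|\}.$$
Let $\bar L=\operatorname{Var}(f_\theta-f^*)\le L$ be the centered loss, which results from adding an optimal output bias.

**Theorem 5.2 (Success requires global sensitivity).** *There are constants $\epsilon,C>0$ such that every algorithm satisfies*
$$\Pr(\bar L\le\epsilon m)\le C\,\frac{1+\mathrm{Sens}}{m}.$$

Thus an algorithm that succeeds with constant probability must, on average, move a constant fraction of its neurons in response to one teacher neuron. Both theorems are proved in Appendix D.

Call an optimizer *neuronwise* if each neuron keeps an arbitrary internal state that determines its weights. The state is initialized independently of the teacher. Each step updates it from that neuron's masked gradient of $\bar L$ and from fresh randomness. This includes Sign-In with rescaling, all elementwise reparameterizations, momentum, Adam and injected noise.

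**Corollary 5.3.** *After $\tau$ steps of any neuronwise optimizer,*
$$\Pr(\bar L\le\epsilon m)\le 2C(k\Delta)^\tau/m.$$

*Proof.* Neurons with disjoint inputs have zero covariance. Each neuron's gradient therefore depends only on the student and teacher neurons that share an input with it, and there are at most $k\Delta$ such indices. After $\tau$ steps, negating one teacher neuron has affected at most $(k\Delta)^\tau$ student neurons. Apply Theorem 5.2. ∎

## 6 Conclusion

For wide Gaussian teachers, knowing the mask and every weight vector up to sign does not make accurate training tractable, unless worst-case lattice problems are easy. Knowing the signs does, and so do two spare neurons. In this model, overparameterization has a computational benefit that no efficient reparameterization reproduces.

The results have limits. Our positive algorithms use moments, and we do not prove that gradient descent matches them. Theorem 4.1 concerns inverse-polynomial loss and leaves width $m+1$ open. Theorem 4.2 depends on its stated sample budget. Corollary 5.3 concerns constant loss per neuron but covers only logarithmically many steps. Extending it to polynomial time, and treating deeper networks, remain open.

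## Appendix A: Proof of Theorem 3.1

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. *Negligible* means $m^{-\omega(1)}$. Algorithms represent real numbers with polynomially many bits, and all sampling below can be done at that precision with negligible error.

**Hermite expansion.** Put $c_j=a_j|w_j|$ and $u_j=w_j/|w_j|$, choosing any unit vector if $w_j=0$. Define $T_\ell=\sum_jc_ju_j^{\otimes\ell}$, and define $T_\ell^*$ likewise for the teacher. Orthogonality of Hermite polynomials gives
$$L=\sum_{\ell\ge0}\sigma_\ell^2\,\|T_\ell-T_\ell^*\|^2. \tag{3}$$
Here $\sigma_\ell$ are the normalized Hermite coefficients of ReLU. We have $\sigma_1=1/2$, and $\sigma_\ell\ne0$ for every even $\ell$. Omitting $\ell=0$ gives $\bar L$.

With $\bar v_j=v_j/|v_j|$ and $b_j=a_j^*|v_j|$,
$$T_1^*=Vs,\qquad T_\ell^*=\sum_jb_j\bar v_j^{\otimes\ell}\quad(\ell\text{ even}).$$

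**Regular teachers.** Under (W), Gaussian tail bounds show that, outside a negligible event,
$$0.9\le|v_j|\le1.1,\qquad |\langle\bar v_i,\bar v_j\rangle|\le m^{-\gamma/3}\quad(i\ne j).$$
Call such a matrix $V$ *regular*.

For regular $V$, the Gram matrix $\Gamma$ of the vectors $\bar v_j^{\otimes p}$ satisfies $\|\Gamma-I\|_{\rm op}\le m^{1-\gamma p/3}$. Orthonormalize these vectors using $\Gamma^{-1/2}$. For any fixed $B'$, a sufficiently large even constant $p$ then gives orthonormal $e_1,\dots,e_m\in\mathbb R^{d^p}$ with
$$\sum_j\Big(|e_j-\bar v_j^{\otimes p}|+\|b_je_j^{\otimes3}-b_j\bar v_j^{\otimes3p}\|\Big)\le m^{-B'}. \tag{4}$$

**Part (a).** Take $B'$ sufficiently large in terms of $B$. The product of $y$ with the normalized Hermite tensor of degree $\ell$ has mean $\sigma_\ell T_\ell^*$. For constant $\ell$, its size and variance are polynomial in $m$. Empirical means therefore estimate $T_1^*$ and $T_{3p}^*$ to any inverse-polynomial accuracy.

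By (4), we obtain a symmetric tensor
$$\hat T=\sum_jb_je_j^{\otimes3}+E,\qquad \|E\|\le2m^{-B'}.$$
Contract one of its three modes with a standard Gaussian vector $g$. With probability $1-O(1/m)$, the numbers $b_j\langle g,e_j\rangle$ are separated by $m^{-3}$ from each other and from zero, and $\|E(g)\|\le m\|E\|$.

By eigenvector perturbation, the eigenvectors of $\hat T(g)$ for its $m$ eigenvalues of largest magnitude are within $O(m^{4-B'})$ of the vectors $\pm e_j$. Reshape each into a $d\times d^{p-1}$ matrix. Its top left singular vector $\hat u$ estimates $\pm\bar v_j$ to the same order. Since $3p$ is even, $\langle\hat T,\hat u^{\otimes3p}\rangle$ estimates $b_j$. This gives estimates $(\hat a_j,\hat v_j)$ of $(a_j^*,\pm v_j)$.

**Part (b).** Let $O_j$ be the closed orthant of $\mathbb R^{S_j}$ that contains $w_j^*$. The vector $-w_j^*$ is at distance $|w_j^*|$ from $O_j$. For $i\ne j$, independence and concentration show that both vectors $\pm w_i^*$ are at distance at least $1/2$ from $O_j$, outside a negligible event.

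Among all vectors $\pm\hat v_i$, the one nearest to $O_j$ therefore estimates $w_j^*$. Project it onto $\mathbb R^{S_j}$ and use it as neuron $j$, with output weight $a_j^*$. The resulting $L^2$ error is at most the sum of the weight errors.

**Part (c).** Use a bipartite matching to assign the vectors $\hat v_i$ to rows whose coordinate subspaces contain them up to the estimation error. The true assignment shows that a perfect matching exists. Project each vector onto its assigned subspace. Let $\hat t$ estimate $Vs$, put $h=\frac12(\hat t-\sum_j\hat a_j\hat v_j)$, and return
$$\sum_j\hat a_j\sigma(\hat v_j^\top z)+\sigma(h^\top z)-\sigma(-h^\top z).$$
Its even and odd parts approximate those in (1) to the required accuracy. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Accurate students copy the teacher

We need a robust uniqueness statement for tensor decompositions (compare Bhaskara et al., 2014). The following version has constants independent of dimension and places no bound on the student's weights.

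**Lemma B.1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $e_1,\dots,e_m$ be orthonormal, let $1/2\le|b_j|\le2$, and let $U_1,\dots,U_m$ be unit vectors. Suppose*
$$E=\sum_ic_iU_i^{\otimes3}-\sum_jb_je_j^{\otimes3}$$
*has norm at most $\epsilon_0$. Then some permutation $\pi$ satisfies*
$$\sum_i\|c_iU_i^{\otimes3}-b_{\pi(i)}e_{\pi(i)}^{\otimes3}\|^2\le C\|E\|^2.$$

*Proof.* By dimension counting, for each $i$ there is a unit vector $\phi_i\in\operatorname{span}(e_1,\dots,e_m)$ orthogonal to all $U_{i'}$ with $i'\ne i$. Contracting with it gives
$$c_i\langle\phi_i,U_i\rangle U_iU_i^\top=\sum_jb_j\langle\phi_i,e_j\rangle e_je_j^\top+E(\phi_i).$$
Put $\epsilon_i=\|E(\phi_i)\|\le\|E\|$.

The left side has rank at most one. By the Eckart–Young theorem, the numbers $b_j\langle\phi_i,e_j\rangle$, with the largest in magnitude omitted, have Euclidean norm at most $\epsilon_i$. After possibly negating $\phi_i$, we thus have $\phi_i=e_{\pi(i)}+O(\epsilon_i)$ for some index $\pi(i)$. Consequently,
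$$c_i\langle\phi_i,U_i\rangle U_iU_i^\top=b_{\pi(i)}e_{\pi(i)}e_{\pi(i)}^\top+O(\epsilon_i).$$

Projecting the columns onto $U_i^\perp$ shows that $U_i=\pm e_{\pi(i)}+O(\epsilon_i)$. Negate both $c_i$ and $U_i$ if necessary to obtain the plus sign. Then $\langle\phi_i,U_i\rangle=1+O(\epsilon_i)$ and $c_i=b_{\pi(i)}+O(\epsilon_i)$. The $i$-th summand in the claim is therefore $O(\epsilon_i^2)$. Since $\phi_i\perp U_{i'}$ for $i'\ne i$, the map $\pi$ is injective when $\epsilon_0$ is small.

Finally, put $Q=(\sum_i\epsilon_i^2)^{1/2}$. The matrix $\Phi$ with columns $\phi_i$ is within $O(Q)$ in Frobenius norm of a matrix with orthonormal columns. Hence
$$Q\le\|E\|\,\|\Phi\|_{\rm op}\le\|E\|(1+O(Q)).$$
For small $\epsilon_0$, this gives $Q\le2\|E\|$. ∎

Given a student and $V$, decode orientations as follows. For each $j$, choose $i$ maximizing $|\langle a_iw_i,v_j\rangle|$, and let $s_j'$ be the sign of this inner product. Break ties by a fixed rule.

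**Lemma B.2.** *Let $V$ be regular and $m$ large. If the student meets either accuracy condition of Theorem 4.1, then*
$$|V(s-s')|\le C_\gamma m^{-\gamma/2}.$$

*Proof.* Use (4) with $B'=2$, and use the term $\ell=3p$ in (3). Lemma B.1 applies with $U_i=u_i^{\otimes p}$. After renumbering the student's neurons,
$$\sum_j\|c_ju_j^{\otimes3p}-b_j\bar v_j^{\otimes3p}\|^2\le C_\gamma(L+m^{-4}).$$
For unit vectors $u,v$ and $\ell\ge1$,
$$\|cu^{\otimes\ell}-bv^{\otimes\ell}\|^2\ge c^2+b^2-2|cb\langle u,v\rangle|=\min_\pm|cu\pm bv|^2 .$$
Thus each $a_jw_j$ is within $o(1)$ of one of $\pm v_j$, and regularity ensures that the decoder selects this sign. The errors $h_j=a_jw_j-s_j'v_j$ satisfy
$$\sum_j|h_j|^2\le C_\gamma(L+m^{-4}).$$

The term $\ell=1$ in (3) gives $|V(s-s')|\le2\sqrt L+|\sum_jh_j|$. By Cauchy–Schwarz, $|\sum_jh_j|^2\le m\sum_j|h_j|^2$. For a student on the mask, each coordinate is nonzero in at most $2\Delta$ of the $h_j$, so the factor $m$ improves to $2\Delta$. Either accuracy condition now gives the claim. ∎

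### B.2 Training produces a collision

We may assume that the learner receives only the mask, $a^*$, $V$ and $\tilde t$. It can simulate its samples by substituting $\tilde t$ for $Vs$ in (1). The Kullback–Leibler divergence per sample is
$$\frac{|Vs-\tilde t|^2}{8\varsigma^2},$$
which is negligible because $m/d\ge\log^2m$.

Fix a regular $V$ and the learner's random seed. The decoded vector $s'$ is then a function of $\tilde t$. Since $|Vs|\le1.1m$, the vector $\tilde t$ takes at most $(6m)^d2^{m/2}$ values. The vector $s$ is uniform, so for large $m$,
$$\Pr(s'=s)\le(6m)^d2^{-m/2}\le2^{-m/4}.$$
Put $x=(s-s')/2\in\{0,\pm1\}^m$. By Lemma B.2,
$$x\ne0\quad\text{and}\quad|Vx|\le C_\gamma m^{-\gamma/2} \tag{5}$$
hold together with probability at least $m^{-B}$ minus a negligible term.

### B.3 Hiding a lattice instance in the teacher

We use the following form of the worst-case hardness of the short integer solution problem.

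**Fact B.3 (Gentry et al., 2008).** *Let $M$ and $\beta$ be polynomially bounded in $n$, and let $q\ge\beta\cdot\omega(\sqrt{n\log n})$ be prime. Suppose a randomized polynomial-time algorithm, given uniform $A'\in\mathbb Z_q^{n\times M}$, finds with inverse-polynomial probability a nonzero $x'\in\mathbb Z^M$ with $A'x'\equiv0\pmod q$ and $|x'|\le\beta$. Then SIVP can be approximated in the worst case within $\beta\cdot\tilde O(\sqrt n)$ in randomized polynomial time.*

Given $n$, put $m=n^{\lceil5/\gamma\rceil}$. Choose a prime $q\in[mn^2,2mn^2]$, and set $\beta=q/n$ and $M=m+n$.

With probability at least $1/2$, the last $n$ columns of $A'$ form an invertible matrix. Row operations then bring $A'$ to the form $[A\mid-I]$ with $A$ uniform. It suffices to find integer vectors $x\ne0$ and $r$ such that
$$Ax\equiv r\pmod q,\qquad |(x,r)|\le\beta .$$

**A hidden projection.** Generate the mask. Draw $G\in\{0,\pm1\}^{n\times d}$ with independent columns, each containing one uniform sign in a uniformly chosen row. For every fixed vector $h$,
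$$\mathbb E|Gh|^2=|h|^2. \tag{6}$$
Since $|S_j|\ge n^5$, every row receives at least $|S_j|/(2n)$ columns from every $S_j$, outside a negligible event. Abort on that event.

For fixed $G$ and Gaussian $v_j$, the coordinates of $g_j=nGv_j$ are independent centered Gaussians with variances in $[n/2,n^2]$. A centered Gaussian of variance $\kappa^2$, reduced modulo one, has density
$$1+2\sum_{l\ge1}e^{-2\pi^2l^2\kappa^2}\cos(2\pi lu).$$
Hence the joint law of all $g_j\bmod\mathbb Z^n$ is within $O(mne^{-n})$ of uniform in total variation.

**The embedding.** Let $A_j\in\{0,\dots,q-1\}^n$ be the columns of $A$, and draw independent uniform $\nu_j\in[0,1)^n$. The points $(A_j+\nu_j)/q$ are independent and uniform on the torus. Sample $v_j$ from its Gaussian law conditioned on
$$nGv_j\equiv(A_j+\nu_j)/q\pmod{\mathbb Z^n}. \tag{7}$$
This is efficient. First draw each coordinate of $g_j$ from a one-dimensional discrete Gaussian on the prescribed coset of $\mathbb Z$. Then draw $v_j$ conditioned on the linear equations $nGv_j=g_j$.

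By the preceding estimate, the law of $(G,V)$ is negligibly far from the law in which $V$ follows (W) independently of $G$.

**Solving the instance.** Draw $s$, compute $\tilde t$, run the learner, and compute $x$ as in Section B.2.

Under the independent law, $G$ is independent of $(V,x)$, because the learner never receives it. By (6) and Markov's inequality, $|GVx|\le2|Vx|$ with conditional probability at least $3/4$. Combining this with (5) and returning to the actual law, we obtain
$$x\ne0,\qquad |GVx|=O(n^{-5/2})$$
with probability at least $m^{-B}/2$.

By (7),
$$r=qnGVx-\sum_jx_j\nu_j$$
is an integer vector congruent to $Ax$ modulo $q$. On the event above,
$$|x|+|r|\le\sqrt m+O(qn^{-3/2})+m\sqrt n=O(qn^{-3/2})\le\beta$$
for large $n$. Fact B.3 gives the approximation factor $\tilde O(mn^{3/2})=n^{O(1/\gamma)}$. ∎

## Appendix C: Proof of Theorem 4.2

**The surviving inputs.** Fix a regular teacher and write $y=f^*(z)+R+\zeta$, where
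$$R=\sum_ja_j^*\big[\sigma(w_j^{*\top}z+\eta\xi_j)-\sigma(w_j^{*\top}z)\big].$$
For every real $u$,
$$0\le\mathbb E\sigma(u+\eta\xi_1)-\sigma(u)\le\eta e^{-u^2/(2\eta^2)}.$$
Each $w_j^{*\top}z$ has bounded density, so $\mathbb E_z(\mathbb E[R\mid z])^2=O(m^2\eta^3)$.

Given $z$, let $R'$ be an independent copy of $R$. The chi-squared divergence of $R+\zeta$ from $\zeta$ equals $\mathbb E[e^{RR'}\mid z]-1$. Using $|R|\le\eta\sqrt m\,|\xi|$ and $e^u\le1+u+u^2e^{|u|}$, we bound this by
$$(\mathbb E[R\mid z])^2+O(m^4\eta^4).$$
The $N$ pairs $(z,y)$ therefore have Kullback–Leibler divergence
$$O\big(N(m^2\eta^3+m^4\eta^4)\big)=o(1)$$
from samples of $f^*$ with $\varsigma=1$, provided $K>4$. Part (b) follows from Pinsker's inequality and Theorem 4.1.

**The pruned inputs.** For large $K$, the number $N$ exceeds the sample requirement of Theorem 3.1(a). By the comparison just proved, that algorithm still recovers the pairs $(a_j^*,\pm v_j)$ to any prescribed inverse-polynomial accuracy.

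Gaussian integration by parts gives
$$\mathbb E[y\,\xi_j z]=\frac{\eta\,a_j^*w_j^*}{\sqrt{2\pi(|w_j^*|^2+\eta^2)}}.$$
The empirical versions of these $m$ vectors have total mean squared error $O(m^3d/N)$, which is $o(\eta^2)$ for $K>8$. They therefore give every direction $a_j^*w_j^*/|w_j^*|$ up to error $o(1)$, with probability $1-o(1)$.

By regularity, this identifies the row and orientation of each recovered neuron. Projecting the neurons onto the mask proves (a). ∎

## Appendix D: Proofs of Theorems 5.1 and 5.2

### D.1 From weights to a code

Write $a_j^*w_j^*=s_jv_j$ as before and condition on $V$. Its entries on the mask are $\pm1$, and $s$ is uniform. Each coordinate of $Vs$ takes at most $\Delta+1$ values. Since $mk=d\Delta$,
$$\#\{Vs:s\in\{\pm1\}^m\}\le(\Delta+1)^d\le2^{m/2}. \tag{8}$$

By (E), a set $F$ of at most $\delta m$ neurons has at least $2(k-2)|F|-k|F|\ge|F|$ inputs that are read by exactly one of its members. Therefore
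$$\|x\|_0\le\delta m\quad\Longrightarrow\quad\|Vx\|_0\ge\|x\|_0. \tag{9}$$

Call neuron $j$ *good* if $a_jw_j$ is within $1/(4\Delta)$ of one of $\pm v_j$, and *bad* otherwise. Fix an input $i_j\in S_j$ and a threshold $\vartheta_j\in[-1/2,1/2]$. Decode
$$s_j'=v_{j,i_j}\operatorname{sgn}(a_jw_{j,i_j}-\vartheta_j),\qquad x=(s-s')/2,$$
with $\operatorname{sgn}0=1$. A good neuron is close to $s_j'v_j$, whatever the threshold. For every neuron,
$$x_j\in\{0,s_j\}. \tag{10}$$

**Lemma D.1.** *There is a constant $C_0$ such that the number of bad neurons and $\|Vx\|_0$ are each at most $C_0\bar L$.*

*Proof.* Take distinct $i,i',i''\in S_j$. By (E), only neuron $j$ contributes to the entry
$$(T_4)_{iii'i''}=c_ju_{j,i}^2u_{j,i'}u_{j,i''},$$
and the same holds for the teacher. The teacher's entries of this form are nonzero.

Near the teacher's values, quotients of these entries give all ratios $u_{j,i}/u_{j,i'}$. They thus determine $u_j$ up to sign, and then $c_j$, continuously. There are finitely many possible teacher neurons on $k$ inputs, so a bad neuron contributes at least a fixed positive constant to the term $\ell=4$ in (3). Different neurons use disjoint entries. Hence $O(\bar L)$ neurons are bad, and they read $O(\bar L)$ inputs.

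At any other input $i$, we have $|(T_1-Vs')_i|\le1/4$. If the integer $(Vx)_i$ is nonzero, then $|(T_1-T_1^*)_i|\ge1$. By the term $\ell=1$ in (3), this happens at no more than $4\bar L$ inputs. ∎

Put $\lambda=\delta m/16$ and $\epsilon=\delta/(16C_0)$. Consider integer vectors $x$ with $\|Vx\|_0\le2\lambda$. By (9), any two of them satisfy
$$\|x-\tilde x\|_0\le\delta m/4\qquad\text{or}\qquad\|x-\tilde x\|_0>\delta m. \tag{11}$$
Write $x\sim\tilde x$ in the first case. The gap in (11) makes this an equivalence relation.

### D.2 Proof of Theorem 5.1

Use thresholds $\vartheta_j=0$. On $\{L\le\epsilon m\}$, Lemma D.1 gives $\|Vx(\theta)\|_0\le\lambda$ and at most $\lambda$ bad neurons. Good neurons keep their decoded orientations under small perturbations. By (11), the class of $x(\theta)$ is locally constant, and hence constant on each path component.

Generate $s$ as follows. Draw a uniform $r\in\{\pm1\}^m$, and negate its coordinates in an independent random set $F$ that contains each index with probability
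$$\rho=\min\{\delta/2,\ \epsilon/(4k\Delta)\}.$$
By (8), with probability at least $1-2^{-m/4}$ there are at least $2^{m/4}$ sign vectors $r'$ with $Vr'=Vr$.

For each such $r'\ne r$, the vector $x^{r'}=(r-r')/2$ is a nonzero element of $\ker V$. By (9), its support exceeds $\delta m$. A Chernoff bound shows that
$$|F\cap\operatorname{supp}x^{r'}|\ge\rho\delta m/2 \tag{12}$$
fails with probability $e^{-\Omega(m)}$. By Markov's inequality, with probability $1-e^{-\Omega(m)}$ at least half of these $r'$ satisfy (12). With probability $1-e^{-\Omega(m)}$, we also have $|F|\le2\rho m$.

For each $r'$ satisfying (12), let $\theta^{r'}$ be the teacher with its orientations replaced by $r'$. Equation (1) and $\|V\|_{\rm op}^2\le k\Delta$ give
$$L(\theta^{r'})=\tfrac14|V(r-s)|^2\le k\Delta|F|\le\epsilon m/2.$$
The decoded vector $(s-r')/2$ differs from $x^{r'}$ only on $F$. Since $|F|\le\delta m$, we have $x(\theta)\sim x^{r'}$ throughout the component of $\theta^{r'}$. Distinct kernel vectors are inequivalent by (9), so these components are distinct. For large $m$, there are at least $2^{m/5}$ of them.

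Finally, if $j\in F\cap\operatorname{supp}x^{r'}$, then $x_j^{r'}=r_j=-s_j$. By (10), no decoded vector has this entry. Throughout the component, (9) and (12) therefore give
$$C_0L(\theta)\ge\|V(x(\theta)-x^{r'})\|_0\ge\|x(\theta)-x^{r'}\|_0\ge\rho\delta m/2.$$
Take $\epsilon'=\rho\delta/(2C_0)$. ∎

### D.3 Proof of Theorem 5.2

Draw the thresholds $\vartheta_j$ independently and uniformly, and draw an independent uniform $\Lambda\in[\lambda,2\lambda]$. Condition on these and on the algorithm's seed. By (1), the decoded output $s'$ is now a function of $Vs$.

Write $x(s)=(s-s')/2$ and $H(s)=\|Vx(s)\|_0$. Partition $\{s:H(s)\le\Lambda\}$ according to the class of $x(s)$.

**Every part is exponentially small.** Fix a part and a representative $x^0$ of its class.

If $x^0\not\sim0$, its support exceeds $\delta m$. By (10) and (11), every $s$ in the part agrees with $x^0$ on at least three quarters of that support. Hoeffding's inequality bounds the probability of the part by $e^{-\delta m/8}$.

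If $x^0\sim0$, every $s$ in the part is within Hamming distance $\delta m/4$ of its output $s'$. By (8), there are at most $2^{m/2}$ outputs. Since $\delta\le1/100$, each of these Hamming balls has at most $2^{m/4}$ points. The part thus has probability at most $2^{-m/4}$.

In both cases the probability is at most $2^{-cm}$, for a constant $c>0$.

**Small parts have large boundaries.** The edge-isoperimetric inequality (Harper, 1964) states that at least $|\mathcal P|\log_2(2^m/|\mathcal P|)$ edges of the cube leave any nonempty set $\mathcal P\subseteq\{\pm1\}^m$. Let $s^J$ be $s$ with a uniformly chosen coordinate negated. Summing the inequality over the parts gives
$$c\Pr(H(s)\le\lambda)\le\Pr\big(H(s)\le\Lambda,\ s^J\text{ is outside the part of }s\big). \tag{13}$$

Put $D=\|x(s)-x(s^J)\|_0$. The event on the right of (13) implies
$$H(s)\le\Lambda<H(s^J)\le H(s)+kD\qquad\text{or}\qquad D>\delta m.$$
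Now average over all randomness. Since $\Lambda$ is uniform on an interval of length $\lambda$, the right side of (13) is at most
$$\Big(\frac k\lambda+\frac1{\delta m}\Big)\mathbb ED.$$

The threshold $\vartheta_j$ separates the two outputs of neuron $j$ with probability at most $\min\{1,|a_jw_j-a_j'w_j'|\}$. Hence $\mathbb ED\le1+\mathrm{Sens}$. By Lemma D.1, $\bar L\le\epsilon m$ implies $H(s)\le\lambda$, and the theorem follows. ∎
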